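\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\bbP{\mathbb{P}}
\def\bbE{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\bw{\boldsymbol{w}}
\def\sd{\mathsf{d}}
\def\HH{{\rm H}}
\def\T{{\rm T}}
\def\F{{\rm F}}

\title{The limits of node filtering in rational minimax approximation of matrix-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete minimax approximation of a matrix-valued function in the Frobenius norm, by rational functions with numerator degrees at most $n$ and a common denominator of degree at most $d$. Zhang, Zhang, Zhang and Han showed that under strong duality the non-extreme nodes of a minimax approximant can be discarded. We ask how few nodes can be kept. We construct data satisfying strong duality for which any subset that retains a fraction $1-\epsilon$ of the squared minimax error has at least $(n+1)(1-\epsilon)/\epsilon$ nodes. Conversely, for arbitrary data on arbitrary complex nodes, a fraction $1-\epsilon$ of the optimal dual value is attained by weights supported on at most
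$$
\min\Big\{C\,\frac{n+d+1}{\epsilon},\ \Big(\sqrt{\frac{n+1}{\epsilon}}+2(n+d+1)\Big)^2\Big\}
$$
nodes, where $C$ is an absolute constant. The size of the matrices does not enter. Under strong duality, the worst-case number of nodes is therefore asymptotic to $(n+1)/\epsilon$ as $\epsilon\to0$ for each fixed $(n,d)$, and it has order $(n+1)/\epsilon$ uniformly for $d\le n$ and $\epsilon\le1/2$. Examples show that the uniform bound fails for general linear spaces of numerators and denominators, and that the statement about the minimax error fails without strong duality.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $\cX=\{x_\ell\}_{\ell=1}^m\subset\bbC$ be distinct nodes, each carrying a matrix $F(x_\ell)\in\bbC^{s\times t}$. Write $\bbP_j$ for the complex polynomials of degree at most $j$. Fix nonnegative integers $d$ and $n_{ij}\le n$, and let $\cP$ be the space of $s\times t$ matrix polynomials whose $(i,j)$ entry lies in $\bbP_{n_{ij}}$. The squared minimax error on a nonempty subset $\cY\subseteq\cX$ is
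\begin{equation}\label{eq:eta}
\eta(\cY):=\inf\Big\{\max_{x\in\cY}\Big\|F(x)-\frac{P(x)}{q(x)}\Big\|_\F^2:\ P\in\cP,\ q\in\bbP_d \text{ without zeros in }\cY\Big\}.
\end{equation}
Zhang, Zhang, Zhang and Han \cite{zzzh} approach $\eta(\cX)$ through a Lagrange dual problem, extending the scalar treatment in \cite{zyyz}. For a nonzero weight vector $\bw\ge0$, put $\|E\|_{\bw}^2=\sum_\ell w_\ell\|E(x_\ell)\|_\F^2$. Their dual function and dual problem are
\begin{equation}\label{eq:dual}
\sd(\bw):=\min\big\{\|Fq-P\|_{\bw}^2:\ P\in\cP,\ q\in\bbP_d,\ \|q\|_{\bw}=1\big\},\qquad
\sd^*:=\max_{\bw\in\cS}\sd(\bw),
\end{equation}
where $\cS$ is the probability simplex. Let $\supp\bw$ be the set of nodes with positive weight. Factoring $|q(x_\ell)|^2$ out of each term of $\|Fq-P\|_{\bw}^2$ gives weak duality,
\begin{equation}\label{eq:weak}
\sd(\bw)\le\eta(\supp\bw)\le\eta(\cX).
\end{equation}
Each $\bw$ thus certifies a lower bound for the minimax error using only the nodes in its support. \emph{Strong duality} means $\sd^*=\eta(\cX)$. It always holds for $d=0$ \cite[Theorem 4.2]{zzzh}.

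If strong duality holds and a minimax approximant exists, all nodes other than its extreme points can be removed without changing the optimal value \cite[Theorem 5.1(iii)]{zzzh}. This motivates the filtering step of the {\sf m-d-Lawson} iteration. The remaining set can still be large. Carath\'eodory's theorem reduces it to $2\sum_{i,j}(n_{ij}+1)+1$ nodes when $d=0$, and a similar count holds for the local Kolmogorov condition when $d\ge1$ \cite[Theorem 3.2 and Corollary 3.2]{zz}. These counts grow with the number $st$ of entries. We ask how far filtering can go if a relative loss $\epsilon$ is accepted.

The closest earlier results concern linear problems. For $n=d=0$, problem \eqref{eq:eta} asks for a smallest enclosing ball. By a generalization of Jung's theorem, some $k$ points retain a fraction $1-1/k$ of the squared radius, and no better bound is independent of the dimension \cite{brko}; see also \cite{bacl}. For least squares with $N$ unknowns, $O(N/\epsilon)$ weighted rows give a $(1+\epsilon)$-approximate solution \cite{chpr}, and volume sampling gives related guarantees \cite{dwh}. Coresets whose size is independent of the number of right-hand sides are constructed for $\ell_p$ regression in \cite{woya}.

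For $d\ge1$, the value $\sd(\bw)$ is the smallest eigenvalue of a Hermitian pencil. Spectral sparsification \cite{bss,chs} applied to this pencil gives $O((st(n+1)+d)/\epsilon^2)$ nodes. Worst-case node counts for such sparsification in general function spaces are studied in \cite{bartel}. We know of no earlier bound for $d\ge1$ that is independent of $st$. We remove both the factor $st$ and one factor $1/\epsilon$, and show that for $d\le n$ only the constant can be improved further.

{\it Contributions.} For $0<\epsilon<1$ we define two node counts. In both, a ``problem'' has arbitrary $s,t,m$, nodes and data, and degrees $n_{ij}\le n$ and $d$.
\begin{itemize}
\item $K(n,d,\epsilon)$ is the least $k$ such that every problem has a $\bw\in\cS$ with $|\supp\bw|\le k$ and $\sd(\bw)\ge(1-\epsilon)\sd^*$.
\item $K_0(n,d,\epsilon)$ is the least $k$ such that every problem satisfying strong duality has a subset $\cY$ with $|\cY|\le k$ and $\eta(\cY)\ge(1-\epsilon)\eta(\cX)$.
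\end{itemize}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n,d\ge0$ and $0<\epsilon<1$,
$$
\frac{(n+1)(1-\epsilon)}{\epsilon}\le K_0(n,d,\epsilon)\le K(n,d,\epsilon)\le
\min\Big\{C\,\frac{n+d+1}{\epsilon},\ \Big(\sqrt{\frac{n+1}{\epsilon}}+2(n+d+1)\Big)^2\Big\}.
$$
In particular:
\begin{itemize}
\item[(i)] for each fixed $(n,d)$, both $\epsilon K_0$ and $\epsilon K$ tend to $n+1$ as $\epsilon\to0$;
\item[(ii)] for $d\le n$ and $\epsilon\le1/2$, both counts are within absolute constant factors of $(n+1)/\epsilon$.
\end{itemize}
\end{theorem}

The middle inequality follows from \eqref{eq:weak}. The lower bound is Theorem \ref{thm:lower}. The upper bounds are Theorems \ref{thm:sharp} and \ref{thm:uniform}, applied to a maximizer of \eqref{eq:dual}.

Our upper bounds use rounding methods from discrepancy theory. The proof of Theorem \ref{thm:sharp} is a deterministic, matrix-valued variant of Bansal's rounding with nearly independent variances \cite{bansal}. The proof of Theorem \ref{thm:uniform} follows the partial coloring scheme of Reis and Rothvoss \cite{rero}, with the barrier of \cite{bss} and the second-order analysis of \cite{pevl,lwz}. That scheme by itself loses the square root of the ratio of dimension to number of nodes. The new step, Lemma \ref{lem:nuclear}, uses the fact that our functions are polynomials in one complex variable to remove the square root. It rests on the decomposition into annuli of Grigor'yan, Netrusov and Yau \cite{gny}.

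{\it Paper organization.} Section \ref{sec:weights} describes how $\sd(\bw)$ responds to a change of weights. Section \ref{sec:lower} gives the lower bound, and Sections \ref{sec:sharp} and \ref{sec:uniform} give the two upper bounds. Section \ref{sec:examples} examines the hypotheses, and Section \ref{sec:concl} concludes.

{\it Notation.}
\begin{itemize}
\item We put $N=n+1$, $M=n+d+1$ and $g=st$, and identify $\bbC^{s\times t}$ with the space $\bbC^g$ of column vectors.
\item $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix or array. The sum of the singular values is $\|\cdot\|_*$, so that $\|XY\|_*\le\|X\|\,\|Y\|$.
\item $\preceq$ is the semidefinite order, $\otimes$ is the Kronecker product, and $X^\HH$ is the conjugate transpose.
\item $\widehat U=U/\|U\|$ for $U\ne0$, and $\widehat 0=0$.
\end{itemize}

\section{The dual function under a change of weights}\label{sec:weights}

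\subsection{Normalization}\label{sec:norm}

By \eqref{eq:dual}, $\sd(\bw)$ is the largest $\lambda$ such that $\|Fq-P\|_{\bw}^2\ge\lambda\|q\|_{\bw}^2$ for all $P\in\cP$ and $q\in\bbP_d$. It is unchanged when $\bw$ is rescaled, so we need not keep $\bw$ in $\cS$.

Suppose that $\sd(\bw)>0$ and $|\supp\bw|>\max\{n,d\}$. Discard the nodes of weight zero, and scale $F$ so that $\sd(\bw)=1$. For $q\in\bbP_d$, let $P_q\in\cP$ be the unique minimizer of $\|Fq-P\|_{\bw}$. The map $q\mapsto Fq-P_q$ is linear, and $\|Fq-P_q\|_{\bw}\ge\|q\|_{\bw}$. Hence $\bbP_d$ has a basis $q_0,\dots,q_d$ whose residuals $Fq_j-P_{q_j}$ are $\bw$-orthonormal. Let $\psi_0,\dots,\psi_n$ be a $\bw$-orthonormal basis of $\bbP_n$, and set
$$
\phi=[q_0,\dots,q_d],\qquad \Pi=[P_{q_0},\dots,P_{q_d}],\qquad \psi=[\psi_0,\dots,\psi_n].
$$
To each node we attach a $g\times(d+1)$ matrix and two row vectors,
\begin{equation}\label{eq:Tac}
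T_\ell=\sqrt{w_\ell}\,\big(F(x_\ell)\phi(x_\ell)-\Pi(x_\ell)\big),\qquad
a_\ell=\sqrt{w_\ell}\,\phi(x_\ell),\qquad c_\ell=\sqrt{w_\ell}\,\psi(x_\ell).
\end{equation}
We have $c_\ell\ne0$ because $1\in\bbP_n$, and
\begin{equation}\label{eq:iso}
\sum_\ell T_\ell^\HH T_\ell=I,\qquad \sum_\ell a_\ell^\HH a_\ell\preceq I,\qquad \sum_\ell c_\ell^\HH c_\ell=I_N.
\end{equation}
For a real vector $\xi=(\xi_\ell)$, define
\begin{align*}
A(\xi)&=\sum_\ell\xi_\ell T_\ell^\HH T_\ell, & B(\xi)&=\sum_\ell\xi_\ell a_\ell^\HH a_\ell,\\
G(\xi)&=\sum_\ell\xi_\ell c_\ell^\HH c_\ell, & \Gamma(\xi)&=\sum_\ell\xi_\ell\, c_\ell^\HH\otimes T_\ell .
\end{align*}
The matrices $A$, $B$ and $\Gamma^\HH\Gamma$ have order $d+1$, and $G$ has order $N$. None of these orders depends on $g$.

\subsection{Two lemmas}

\begin{lemma}\label{lem:reweight}
Let $\xi_\ell\ge-1$ and $w'_\ell=(1+\xi_\ell)w_\ell$. Suppose that, for some $\mu>0$, $\delta_1\in[0,1)$ and $\delta_2\ge0$,
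$$
I+G(\xi)\succeq\mu I,\qquad \mu^{-1}\Gamma(\xi)^\HH\Gamma(\xi)-A(\xi)\preceq\delta_1I,\qquad B(\xi)\preceq\delta_2I.
$$
Then $\bw'\neq0$ and $\sd(\bw')\ge(1-\delta_1)/(1+\delta_2)$.
\end{lemma}

\begin{proof}
The first condition gives $\bw'\ne0$. Any pair $(P,q)$ can be written as $q=\phi b$ and $P=\Pi b+P_1$, where $b\in\bbC^{d+1}$ and $P_1=(\psi\otimes I_g)p\in\cP$ for some $p\in\bbC^{Ng}$. The residual $Fq-\Pi b$ is $\bw$-orthogonal to $P_1$. Therefore
\begin{align*}
\|Fq-P\|_{\bw'}^2&=\sum_\ell(1+\xi_\ell)\,\|T_\ell b-(c_\ell\otimes I_g)p\|^2\\
&=\|b\|^2+b^\HH Ab-2\,{\rm Re}(p^\HH\Gamma b)+p^\HH\big((I+G)\otimes I_g\big)p\\
&\ge\|b\|^2+b^\HH Ab-\mu^{-1}\|\Gamma b\|^2\ \ge\ (1-\delta_1)\|b\|^2 .
\end{align*}
On the other hand, $\|q\|_{\bw'}^2\le\|b\|^2+b^\HH Bb\le(1+\delta_2)\|b\|^2$ by \eqref{eq:iso}.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $v_1,\dots,v_r$ be vectors in a Hilbert space, let $\omega_1,\dots,\omega_r>0$, and let $E\subseteq\bbR^r$ be a nonzero subspace. Then some nonzero $y\in E$ satisfies
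$$
\Big\|\sum_\ell y_\ell v_\ell\Big\|^2\le\frac1{\dim E}\Big(\sum_\ell\frac{\|v_\ell\|^2}{\omega_\ell}\Big)\sum_\ell\omega_\ell y_\ell^2 .
$$
\end{lemma}

\begin{proof}
In the variables $\sqrt{\omega_\ell}\,y_\ell$, the left side is a positive semidefinite form with trace $\sum_\ell\|v_\ell\|^2/\omega_\ell$. Its restriction to a subspace has no larger trace. Take an eigenvector for the smallest eigenvalue of the restriction.
\end{proof}

\section{A lower bound under strong duality}\label{sec:lower}

\subsection{The construction}

The data below have two parts. The first entry favors weights for which $x^N$ is far from $\bbP_n$. For such weights, if there are only $k$ nodes, polynomials can fit a definite share of the remaining entries. The coefficients make these two effects cancel.

\begin{theorem}\label{thm:lower}
Let $n,d\ge0$, $k\ge1$ and $m\ge n+d+2$. Let $\cX$ be the set of $m$th roots of unity, let all $n_{ij}=n$, and put
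$$
F(x)=\Big[\sqrt{\frac Nk}\,x^N,\ \frac{x^N}{\sqrt m},\ \frac{x^{N+1}}{\sqrt m},\ \dots,\ \frac{x^{m-d-1}}{\sqrt m}\Big]^\T .
$$
Then $0$ is a minimax approximant, strong duality holds, and
$$
\eta(\cX)=1+\frac Nk-\frac{N+d}m,\qquad\text{while}\qquad \eta(\cY)\le1\quad\text{whenever } |\cY|\le k .
$$
Consequently $K_0(n,d,\epsilon)\ge N(1-\epsilon)/\epsilon$.
\end{theorem}

\begin{proof}
At every node, $\|F(x)\|^2=\lambda:=1+N/k-(N+d)/m$. Hence $\eta(\cX)\le\lambda$. For $q\in\bbP_d$, the entries of $Fq$ involve only the powers $x^N,\dots,x^{m-1}$. For uniform weights $\bw$ these are orthogonal to $\bbP_n$, so that $\|Fq-P\|_{\bw}^2=\lambda\|q\|_{\bw}^2+\|P\|_{\bw}^2$. Thus $\sd(\bw)=\lambda$, and \eqref{eq:weak} gives $\sd^*=\eta(\cX)=\lambda$.

Now let $|\cY|\le k$. Taking $q=1$ and using convex duality \cite[Theorem 4.2]{zzzh}, we get
$$
\eta(\cY)\le\min_{P\in\cP}\max_{x\in\cY}\|F(x)-P(x)\|^2=\max_{\bw\in\cS,\ \supp\bw\subseteq\cY}\ \min_{P\in\cP}\|F-P\|_{\bw}^2 .
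$$
Fix such a $\bw$. If $|\supp\bw|\le N$, the inner minimum is $0$ by interpolation. Otherwise let $\psi_0,\dots,\psi_n$ be the $\bw$-orthonormal polynomials with $\deg\psi_i=i$, and put $\tau=\dist_{\bw}(x^N,\bbP_n)$.

The nodes have modulus one, so multiplication by $x^{N-i}$ is an isometry. It maps $\bbP_{i-1}$ into $\bbP_n$, where $\bbP_{-1}=\{0\}$. Hence, for $0\le i\le n$,
$$
\sum_\ell w_\ell|\psi_i(x_\ell)|\ge|\langle \psi_i,x^i\rangle_{\bw}|=\dist_{\bw}(x^i,\bbP_{i-1})\ge\tau .
$$
The sum on the left has at most $k$ nonzero terms. By Parseval's identity for the discrete Fourier transform and the Cauchy--Schwarz inequality,
$$
\frac1m\sum_{j=0}^{m-1}|\langle \psi_i,x^j\rangle_{\bw}|^2=\sum_\ell w_\ell^2|\psi_i(x_\ell)|^2\ge\frac{\tau^2}k .
$$
We sum this over $i$ and use $\dist_{\bw}(x^j,\bbP_n)^2=1-\sum_i|\langle \psi_i,x^j\rangle_{\bw}|^2$. The result is
$$
\min_{P\in\cP}\|F-P\|_{\bw}^2\le\frac Nk\tau^2+\frac1m\sum_{j=0}^{m-1}\dist_{\bw}(x^j,\bbP_n)^2
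\le\frac Nk\tau^2+1-\frac Nk\tau^2=1 .
$$

Finally, if $k$ nodes always suffice for the loss $\epsilon$, then $(1-\epsilon)\lambda\le1$ for every $m$. Letting $m\to\infty$ gives $k\ge N(1-\epsilon)/\epsilon$.
\end{proof}

\subsection{Comparison with the polynomial case}

For polynomials of equal degrees, the lower bound $N/\epsilon-N$ is correct up to an additive term $N+1$, because $\lceil N/\epsilon\rceil$ nodes suffice. This follows from the determinant identity behind volume sampling \cite{dwh}.

\begin{proposition}\label{prop:poly}
Let $d=0$, let all $n_{ij}=n$, and let $k>N$. Then some $\cY$ with $|\cY|\le k$ satisfies $\eta(\cY)\ge(1-N/k)\eta(\cX)$.
\end{proposition}

\begin{proof}
Let $\bw\in\cS$ be optimal, so that $\sd(\bw)=\min_P\|F-P\|_{\bw}^2=\eta(\cX)$. We may assume $|\supp\bw|>k$. Draw $k$ nodes independently from $\bw$, and let $\bw'$ be their empirical distribution. Let $\Psi$ be the $k\times N$ matrix of sampled values of a $\bw$-orthonormal basis of $\bbP_n$. For an entry $f$ of $F$, let $v_f$ be the vector of its sampled values. The Cauchy--Binet formula gives
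$$
\bbE\det(\Psi^\HH\Psi)=\frac{k!}{(k-N)!},\qquad
\bbE\det\big([\Psi,v_f]^\HH[\Psi,v_f]\big)=\frac{k!}{(k-N-1)!}\dist_{\bw}(f,\bbP_n)^2 .
$$
The second determinant equals $\det(\Psi^\HH\Psi)\cdot k\dist_{\bw'}(f,\bbP_n)^2$. Summing over the entries, we obtain
$$
\bbE\big[\det(\Psi^\HH\Psi)\,\sd(\bw')\big]=(1-N/k)\,\sd(\bw)\,\bbE\det(\Psi^\HH\Psi).
$$
So some outcome has $\sd(\bw')\ge(1-N/k)\sd(\bw)$, and \eqref{eq:weak} applies.
\end{proof}

This argument handles one denominator at a time. For $d\ge1$, a single set of nodes must work for all $q\in\bbP_d$ at once.

\section{The sharp leading constant}\label{sec:sharp}

We keep $A$, $B$ and $G$ exactly zero, and make $\Gamma$ as small in the spectral norm as independent sampling would make it, on average, in one fixed direction.

\begin{theorem}\label{thm:sharp}
Let $J=N^2+3(d+1)^2\le4M^2$ and $0<\epsilon<1$. For every $\bw\in\cS$ there is a $\bw'\in\cS$ with $\supp\bw'\subseteq\supp\bw$ such that
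$$
\sd(\bw')\ge(1-\epsilon)\sd(\bw),\qquad |\supp\bw'|\le\big(\sqrt{N/\epsilon}+\sqrt J\big)^2 .
$$
\end{theorem}

\begin{proof}
The claim is trivial if $\sd(\bw)=0$ or $|\supp\bw|\le\max\{n,d\}$, so we use the normalization of Section \ref{sec:norm}. Put
$$
\rho=1+\sqrt{J\epsilon/N},\qquad \sigma=\rho/\epsilon,\qquad \theta^0_\ell=\sigma\|c_\ell\|^2>0 .
$$
Splitting a node into copies that share its weight affects neither \eqref{eq:iso} nor Lemma \ref{lem:reweight}. We may therefore assume that all $\theta_\ell^0\le1$.

To a vector $\theta$ with entries in $[0,1]$ we associate $\xi_\ell=\theta_\ell/\theta_\ell^0-1$. Let $\mathcal Q$ be the polytope of those $\theta$ for which $A(\xi)$, $B(\xi)$ and $G(\xi)$ vanish. It contains $\theta^0$. On $\mathcal Q$, the equation $\tr G(\xi)=0$ reads $\sum_\ell\theta_\ell=\sigma N$.

With $\Gamma_\ell=(c_\ell^\HH\otimes T_\ell)/\theta^0_\ell$, we have
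$$
\Gamma(\xi)=\sum_\ell(\theta_\ell-\theta_\ell^0)\Gamma_\ell,\qquad \Gamma_\ell^\HH\Gamma_\ell=\frac{T_\ell^\HH T_\ell}{\sigma\theta^0_\ell}.
$$
For $\beta>0$, define
\begin{align*}
\Lambda(\theta)&=\Gamma(\xi)^\HH\Gamma(\xi)+\rho\sum_\ell\theta_\ell(1-\theta_\ell)\Gamma_\ell^\HH\Gamma_\ell,\\
\Phi(\theta)&=\frac1\beta\log\tr e^{\beta\Lambda(\theta)}+\frac1\beta\sum_\ell\theta_\ell(1-\theta_\ell).
\end{align*}
By \eqref{eq:iso}, $\Lambda(\theta^0)\preceq(\rho/\sigma)I=\epsilon I$. Let $\theta$ minimize $\Phi$ on $\mathcal Q$. Then
\begin{equation}\label{eq:Gam}
\lambda_{\max}\big(\Gamma(\xi)^\HH\Gamma(\xi)\big)\le\Phi(\theta)\le\Phi(\theta^0)\le\epsilon+\frac{\log(d+1)+\sigma N}\beta .
\end{equation}

Let $r$ be the number of entries of $\theta$ in $(0,1)$. We claim that $r<J\rho/(\rho-1)$. Suppose not. For real $y$ supported on these $r$ entries, write $\Lambda(\theta+hy)=\Lambda(\theta)+h\Lambda_1(y)+h^2\Lambda_2(y)$. Let $E$ be the space of such $y$ that preserve the equations defining $\mathcal Q$ and satisfy $\Lambda_1(y)=0$. These are $J$ real linear conditions, so $\dim E\ge r-J\ge r/\rho$.

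Put $Y=e^{\beta\Lambda(\theta)}/\tr e^{\beta\Lambda(\theta)}$, $v_\ell=\Gamma_\ell Y^{1/2}$ and $\omega_\ell=\rho\|v_\ell\|^2+1/\beta$. For $y\in E$, the coefficient of $h^2$ in $\Phi(\theta+hy)$ is
$$
\tr\big(Y\Lambda_2(y)\big)-\frac{\|y\|^2}\beta=\Big\|\sum_\ell y_\ell v_\ell\Big\|^2-\sum_\ell\omega_\ell y_\ell^2 .
$$
The sum of $\|v_\ell\|^2/\omega_\ell$ over the $r$ entries is less than $r/\rho\le\dim E$. By Lemma \ref{lem:avg}, the coefficient is negative for some $y\in E$. Since $\theta+hy\in\mathcal Q$ for small $|h|$, this contradicts minimality and proves the claim.

At most $\sigma N$ entries of $\theta$ equal $1$. The number of nonzero entries is therefore at most
$$
\frac{\rho N}\epsilon+\frac{J\rho}{\rho-1}=\big(\sqrt{N/\epsilon}+\sqrt J\big)^2 .
$$
Let $\beta\to\infty$ and take a limit point of the minimizers. It lies in $\mathcal Q$, obeys the same support bound, and has $\Gamma^\HH\Gamma\preceq\epsilon I$ by \eqref{eq:Gam}. Apply Lemma \ref{lem:reweight} with $\mu=1$, $\delta_1=\epsilon$ and $\delta_2=0$, and merge the copies of each node.
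\end{proof}

\section{A bound that is uniform in the degrees}\label{sec:uniform}

For $d=n$, Theorem \ref{thm:sharp} matches the lower bound in order only when $\epsilon=O(1/N)$. The following result covers all $\epsilon$.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $C$ with the following property. For every $\bw\in\cS$ and $0<\epsilon<1$, there is a $\bw'\in\cS$ with $\supp\bw'\subseteq\supp\bw$ such that
$$
\sd(\bw')\ge(1-\epsilon)\sd(\bw),\qquad |\supp\bw'|\le CM/\epsilon .
$$
\end{theorem}

The proof removes a quarter of the nodes at a time. To do so cheaply we need a group of nodes on which the matrices \eqref{eq:Tac} are nearly dependent, and we construct this group first.

\subsection{Local expansions of vector-valued polynomials}

An \emph{annulus} is a set $\cA=\{z: r_1\le|z-z_0|<r_2\}$ with $0\le r_1<r_2<\infty$. Its double is $2\cA=\{z: r_1/2\le|z-z_0|<2r_2\}$. We use the planar case of a theorem of Grigor'yan, Netrusov and Yau.

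\begin{theorem}[{\cite[Theorem 1.1]{gny}}]\label{thm:gny}
There is an absolute constant $c_0>0$ with the following property. For every finite non-atomic Borel measure $\mathfrak m$ on $\bbC$ and every integer $L\ge1$, there are annuli $\cA_1,\dots,\cA_L$ with pairwise disjoint doubles and $\mathfrak m(\cA_i)\ge c_0\,\mathfrak m(\bbC)/L$ for all $i$.
\end{theorem}

\begin{lemma}\label{lem:local}
For every integer $J\ge1$ there are constants $c_J,C_J>0$ with the following property. Let $D\ge1$ be an integer, and let $U_1,\dots,U_J$ be polynomials of degree at most $D$ with values in finite-dimensional complex Hilbert spaces. Every set $\cZ\subset\bbC$ of $k\ge C_JD$ points has a subset $\cZ'$ with $|\cZ'|\ge c_Jk/D$ on which each $U=U_j$ has an expansion
\begin{equation}\label{eq:exp}
\widehat{U(x)}=\sum_\alpha h_\alpha(x)V_\alpha,\qquad |h_\alpha(x)|\le1,\qquad \sum_\alpha\|V_\alpha\|\le C_J .
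\end{equation}
Here the sum is countable, the $h_\alpha$ are scalar functions, and the $V_\alpha$ do not depend on $x$.
\end{lemma}

\begin{proof}
We ignore any $U_j$ that vanishes identically.

{\it Step 1: the annuli.} Let $\Delta$ be the least distance between two points of $\cZ$. Let $\mathfrak m$ put mass one uniformly on the disk of radius $\Delta/100$ about each point. Apply Theorem \ref{thm:gny} with $L=4JD$, and take $C_J$ so large that $c_0k/L\ge2$.

Consider one annulus $\cA_i$, with center $z_0$ and radii $r_1,r_2$. At least $c_0k/L$ points of $\cZ$ lie within $\Delta/100$ of it. At most one of them has $|x-z_0|<\Delta/2$. Discard that point, and call the remaining set $\cZ_i$. Each $x\in\cZ_i$ lies within $|x-z_0|/50$ of $\cA_i$. Hence
\begin{equation}\label{eq:Zi}
|\cZ_i|\ge \frac{c_0k}{2L},\qquad 0.9\,r_1\le|x-z_0|\le1.1\,r_2\quad(x\in\cZ_i).
\end{equation}
The \emph{collars} of $\cA_i$ are the set $\{r_2<|z-z_0|<2r_2\}$ and, if $r_1>0$, the set $\{r_1/2<|z-z_0|<r_1\}$.

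{\it Step 2: a random choice.} Choose $i$ uniformly from $\{1,\dots,L\}$. Independently, let $p_j(z)=\gamma_j^\HH U_j(z)$, where the $\gamma_j$ are standard complex Gaussian vectors. Whenever $U_j(z)\ne0$, the quotient $\zeta=p_j(z)/\|U_j(z)\|$ is a standard complex Gaussian variable. It satisfies $\bbE|\zeta|^2=1$. Since $\Pr(|\zeta|<u)\le u^2$, it also satisfies $\bbE\log^+(1/|\zeta|)\le1/2$. Each of the following statements fails with probability at most $1/4$.
\begin{itemize}
\item[(a)] No $p_j$ has a zero in $2\cA_i$.
\item[(b)] The area means of $\log^+(\|U_j\|/|p_j|)$ over the collars of $\cA_i$, summed over $j$ and over the collars, total at most $4J$.
\item[(c)] The mean of $\sum_j|p_j|^2/\|U_j\|^2$ over $\cZ_i$ is at most $4J$, where $0/0$ is read as $0$.
\end{itemize}
For (a), the $p_j$ almost surely have at most $JD=L/4$ zeros in total, and the doubles are disjoint. For (b) and (c), the expectations are at most $J$, and Markov's inequality applies.

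Fix an outcome for which all three statements hold. Let $\cZ'$ consist of the $x\in\cZ_i$ with $|p_j(x)|^2\le8J\|U_j(x)\|^2$ for all $j$. By (c) and \eqref{eq:Zi}, $|\cZ'|\ge|\cZ_i|/2\ge c_0k/(16JD)$.

{\it Step 3: the expansion.} By (a), $W=U_j/p_j$ is holomorphic on $2\cA_i$, so $\log^+\|W\|$ is subharmonic there. Each point with $|z-z_0|=3r_2/2$ is the center of a disk that lies in the outer collar and has $1/12$ of its area. The sub-mean value inequality and (b) give $\|W\|\le e^{48J}$ on this circle. If $r_1>0$, the inner collar gives the same bound on $|z-z_0|=3r_1/4$.

Write $W(z)=\sum_{\alpha\in\mathbb Z}W_\alpha(z-z_0)^\alpha$, with no negative powers if $r_1=0$. Cauchy's estimates and \eqref{eq:Zi} give
$$
\sum_\alpha\|W_\alpha\|\max_{x\in\cZ_i}|x-z_0|^\alpha
\le e^{48J}\Big(\sum_{\alpha\ge0}\big(\tfrac{11}{15}\big)^\alpha+\sum_{\alpha\ge1}\big(\tfrac56\big)^\alpha\Big)\le9e^{48J}.
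$$
On $\cZ'$ we have $\widehat{U_j}=(p_j/\|U_j\|)W$, and the scalar factor has modulus at most $\sqrt{8J}$. This proves \eqref{eq:exp}.
\end{proof}

\subsection{A nuclear norm estimate}

The matrices $T_\ell$ are not values of a polynomial, because the data $F(x_\ell)$ are arbitrary. However, the data enter only through a term of rank one. We call a family $(L_x)_{x\in\cZ}$ of matrices \emph{$M$-structured} if
\begin{equation}\label{eq:struct}
L_x=f_x\,u(x)+\sigma_x\,U(x),
\end{equation}
where $u$ is a row-vector polynomial, $U$ is a matrix polynomial, and both have degree at most $M$. The column vectors $f_x$ and the scalars $\sigma_x$ are arbitrary. This property is preserved under multiplication on the right by a fixed matrix.

\begin{lemma}\label{lem:nuclear}
There are absolute constants $c_1,C_1>0$ with the following property. Suppose that eight $M$-structured families are given on a set $\cZ$ of $k\ge C_1M$ points. Then there is a subset $\cZ'$ of size $r\ge c_1k/M$ such that any two of the families, $L$ and $L'$, with the same number of rows satisfy
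$$
\big\|\,[\,{\rm vec}(L_x^\HH L'_x)\,]_{x\in\cZ'}\big\|_*\le C_1\sqrt r\ \max_{x\in\cZ'}\|L_x\|\ \max_{x\in\cZ'}\|L'_x\| .
$$
\end{lemma}

For unstructured families the factor $\sqrt r$ would have to be $r$.

\begin{proof}
For a family \eqref{eq:struct}, let $u_i$ be the entries of $u$ and $U_i$ the columns of $U$. Let $S$ be the array of column vectors $S_{ij}=U_iu_j-U_ju_i$. It is a polynomial of degree at most $2M$. Apply Lemma \ref{lem:local}, with $J=24$ and $D=2M$, to the polynomials $u$, $U$ and $S$ of all eight families. This gives $\cZ'$.

We claim that on $\cZ'$ each family has an expansion
\begin{equation}\label{eq:Lexp}
L_x=\sum_\alpha\Theta_{x,\alpha}V_\alpha,\qquad \|\Theta_{x,\alpha}\|\le\|L_x\|,\qquad \sum_\alpha\|V_\alpha\|\le C',
\end{equation}
with $C'$ absolute. Each index $\alpha$ is of one of two kinds. Either $\Theta_{x,\alpha}$ is a column vector and $V_\alpha$ is a row vector, or $\Theta_{x,\alpha}$ is a scalar and $V_\alpha$ is a matrix.

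At points where $u(x)=0$, the matrix $L_x$ is $\widehat{U(x)}$ times a scalar of modulus $\|L_x\|$, and \eqref{eq:exp} applies. At the other points we suppress the argument $x$ and write
$$
L_x=(L_x\widehat u^{\,\HH})\,\widehat u+\sigma_xU^\perp,\qquad U^\perp=U(I-\widehat u^{\,\HH}\widehat u).
$$
The two summands are orthogonal, so $\|L_x\widehat u^{\,\HH}\|\le\|L_x\|$ and $|\sigma_x|\,\|U^\perp\|\le\|L_x\|$. Expanding $\widehat u$ in the first summand gives terms of the first kind.

For the second summand, let $S\cdot v$ denote the matrix whose $i$th column is $\sum_jS_{ij}\bar v_j$. Then $\|S\cdot v\|\le\|S\|\,\|v\|$. Direct computation gives $S\cdot u=\|u\|^2U^\perp$ and $\|S\|^2=2\|u\|^2\|U^\perp\|^2$. Hence
$$
\sigma_xU^\perp=\sqrt2\,\sigma_x\|U^\perp\|\ \widehat S\cdot\widehat u .
$$
Multiplying the expansions of $\widehat S$ and $\widehat u$ gives terms of the second kind. We collect all these terms, and set a coefficient to zero at the points where its term is not used. This proves \eqref{eq:Lexp}.

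Now insert \eqref{eq:Lexp} for $L$ and $L'$. A typical term of $L_x^\HH L_x'$ is $V^\HH z_xV'$, where $z_x=\Theta_x^\HH\Theta'_x$ is a scalar, a row vector or a column vector, and $\|z_x\|\le\|L_x\|\,\|L'_x\|$. In each case the matrix of the linear map $z\mapsto{\rm vec}(V^\HH zV')$ has Frobenius norm at most $\|V\|\,\|V'\|$. The matrix $[{\rm vec}(V^\HH z_xV')]_x$ is the product of this matrix and $[{\rm vec}\,z_x]_x$. Its nuclear norm is therefore at most
$$
\|V\|\,\|V'\|\,\sqrt r\,\max_x\|L_x\|\max_x\|L'_x\|.
$$
Summing over all pairs of terms completes the proof.
\end{proof}

\subsection{Removing a quarter of the nodes}

\begin{proposition}\label{prop:phase}
There is an absolute constant $C_2\ge1$ with the following property. If $k=|\supp\bw|\ge2C_2M$ and $\sd(\bw)>0$, then there is a $\bw'$ with $\supp\bw'\subseteq\supp\bw$ such that
$$
|\supp\bw'|\le\frac{3k}4,\qquad \sd(\bw')\ge\Big(1-\frac{2C_2M}k\Big)\sd(\bw).
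$$
\end{proposition}

\begin{proof}
We use the normalization of Section \ref{sec:norm}.

{\it Step 1: a variational problem.} Let
$$
\Lambda(\xi)=\diag\big(2\Gamma(\xi)^\HH\Gamma(\xi)-A(\xi),\ B(\xi),\ -G(\xi)\big).
$$
This is a Hermitian matrix of order $\nu=2(d+1)+N\le3M$. Put $\kappa=\nu/k^2$ and $\gamma=C_0M/k^2$, where the absolute constant $C_0$ will be chosen in Step 3. Set $C_2=6+C_0$. We minimize
$$
\Phi(\xi,\lambda)=\lambda+\kappa\tr\big(\lambda I-\Lambda(\xi)\big)^{-1}-\gamma\|\xi\|^2
$$
over $\xi\in[-1,1]^k$ with $\sum_\ell\xi_\ell=0$ and over $\lambda>\lambda_{\max}(\Lambda(\xi))$. The sublevel sets are compact, so there is a minimizer $(\xi,\lambda)$. Since $\Phi(0,\nu/k)=2\nu/k$, it satisfies
$$
\lambda_{\max}(\Lambda(\xi))<\lambda\le\frac{2\nu}k+\gamma k\le\delta:=\frac{C_2M}k\le\frac12 .
$$
Lemma \ref{lem:reweight}, with $\mu=1/2$ and $\delta_1=\delta_2=\delta$, shows that the weights $w'_\ell=(1+\xi_\ell)w_\ell$ satisfy $\sd(\bw')\ge1-2\delta$.

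Call $\ell$ \emph{free} if $|\xi_\ell|<1$. Let $k_0$ be the number of free indices, and let $k_\pm$ be the number of indices with $\xi_\ell=\pm1$. From $\sum_\ell\xi_\ell=0$ we get $k_+\le k_-+k_0$, and hence $k_-\ge k/2-k_0$. So it suffices to prove that $k_0<k/4$. Assume that $k_0\ge k/4$.

{\it Step 2: the optimality conditions.} Put $Q=(\lambda I-\Lambda(\xi))^{-1}$ and $Y=\kappa Q^2$. Stationarity in $\lambda$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:traces}
\tr Y=1,\qquad \tr Q\le\sqrt{\nu\tr Q^2}=\sqrt{\nu/\kappa}=k .
\end{equation}
Let $y$ be a real vector supported on the free indices, with $\sum_\ell y_\ell=0$. Write $\Lambda(\xi+hy)=\Lambda(\xi)+h\Lambda_1+h^2\Lambda_2$. The coefficient of $h^2$ in $\Phi(\xi+hy,\lambda)$ must be nonnegative. By the Neumann series for the inverse, this says
\begin{equation}\label{eq:second}
\|Q^{1/2}\Lambda_1Y^{1/2}\|^2+\tr(Y\Lambda_2)\ge\gamma\|y\|^2 .
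\end{equation}

To describe $\Lambda_1$, put $\widetilde T_\ell=(c_\ell\otimes I_g)\Gamma(\xi)$. Since $|\xi_\ell|\le1$, the Cauchy--Schwarz inequality and \eqref{eq:iso} give
$$
|p^\HH\Gamma(\xi)b|\le\sum_\ell\|(c_\ell\otimes I_g)p\|\,\|T_\ell b\|\le\|p\|\,\|b\|
$$
for all $p$ and $b$. Thus $\sum_\ell\widetilde T_\ell^\HH\widetilde T_\ell=\Gamma(\xi)^\HH\Gamma(\xi)\preceq I$.

From now on we pad with zero columns, according to the three blocks of $\Lambda$. That is, $T_\ell$, $\widetilde T_\ell$, $a_\ell$ and $c_\ell$ stand for $[T_\ell,0,0]$, $[\widetilde T_\ell,0,0]$, $[0,a_\ell,0]$ and $[0,0,c_\ell]$. Then $\Lambda_1=\sum_\ell y_\ell H_\ell$, where
\begin{equation}\label{eq:H}
H_\ell=2\widetilde T_\ell^\HH T_\ell+2T_\ell^\HH\widetilde T_\ell-T_\ell^\HH T_\ell+a_\ell^\HH a_\ell-c_\ell^\HH c_\ell ,
\end{equation}
and
\begin{equation}\label{eq:L2}
\tr(Y\Lambda_2)=2\Big\|\sum_\ell y_\ell\,c_\ell^\HH\otimes(T_\ell Y^{1/2})\Big\|^2 .
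\end{equation}

{\it Step 3: a direction that violates \eqref{eq:second}.} Each of the four families $L\in\{T,\widetilde T,a,c\}$ is $M$-structured by \eqref{eq:Tac}, and each satisfies $\sum_\ell L_\ell^\HH L_\ell\preceq I$. By \eqref{eq:traces} and \eqref{eq:iso},
$$
\sum_\ell\|L_\ell Y^{1/2}\|^2\le1,\qquad \sum_\ell\|L_\ell Q^{1/2}\|^2\le k,\qquad \sum_\ell\|c_\ell\|^2\le M .
$$
Apply Markov's inequality to these nine sums, discarding at most $k/72$ indices for each. At least $k/8$ free indices remain. At each of them, for all four families,
\begin{equation}\label{eq:good}
\|L_\ell Y^{1/2}\|^2\le\frac{72}k,\qquad \|L_\ell Q^{1/2}\|^2\le72,\qquad \|c_\ell\|^2\le\frac{72M}k .
\end{equation}

We have $k\ge2C_0M$. So, if $C_0$ is large enough, Lemma \ref{lem:nuclear} applies on these nodes to the eight families $LY^{1/2}$ and $LQ^{1/2}$. It yields a set $\mathcal J$ of $r\ge c_1k/(8M)\ge4$ indices.

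Let $Z$ be the matrix with columns ${\rm vec}(Q^{1/2}H_\ell Y^{1/2})$, $\ell\in\mathcal J$. By \eqref{eq:H}, each column is a combination of products $(L_\ell Q^{1/2})^\HH(L'_\ell Y^{1/2})$, with coefficients of total modulus $7$. Lemma \ref{lem:nuclear} and \eqref{eq:good} give
$$
\|Z\|_*\le C_3\sqrt{r/k},\qquad C_3=7\cdot72\,C_1 .
$$
Let $j=\lfloor r/8\rfloor$. Every singular value of $Z$ after the $j$ largest is at most $\|Z\|_*/(j+1)\le8C_3/\sqrt{rk}$.

Let $E$ be the space of $y\in\bbR^{\mathcal J}$ that have sum zero and are orthogonal to the first $j$ right singular vectors of $Z$. These are at most $2j+1$ real conditions, so $\dim E\ge r/2$. Every $y\in E$ satisfies
$$
\|Q^{1/2}\Lambda_1Y^{1/2}\|^2=\|Zy\|^2\le\frac{64C_3^2}{rk}\|y\|^2\le\frac{512\,C_3^2}{c_1}\,\frac M{k^2}\|y\|^2 .
$$
By \eqref{eq:L2}, \eqref{eq:good} and Lemma \ref{lem:avg} with $\omega_\ell=1$, some nonzero $y\in E$ also satisfies
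$$
\tr(Y\Lambda_2)\le4\cdot72^2\,\frac M{k^2}\|y\|^2 .
$$
The constants $c_1$ and $C_3$ do not depend on $C_0$. If $C_0>512\,C_3^2/c_1+4\cdot72^2$, this $y$ contradicts \eqref{eq:second}. Hence $k_0<k/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
If $\sd(\bw)=0$, one node suffices. Otherwise, apply Proposition \ref{prop:phase} repeatedly for as long as the support has more than $k_*=8C_2M/\epsilon$ nodes. The support sizes $k_i$ at which it is applied exceed $k_*$ and satisfy $k_{i+1}\le3k_i/4$. Hence $\sum_i1/k_i\le4/k_*$, and the fraction of $\sd(\bw)$ that remains is at least
$$
\prod_i\Big(1-\frac{2C_2M}{k_i}\Big)\ge1-\frac{8C_2M}{k_*}=1-\epsilon .
$$
The theorem follows with $C=8C_2$.
\end{proof}

\section{The role of the hypotheses}\label{sec:examples}

\subsection{General spaces of numerators and denominators}

Definition \eqref{eq:dual} makes sense for any two linear spaces of functions on a finite set. Theorem \ref{thm:uniform} does not extend to this setting. In the following example it would give $O(h^{3/2})$ nodes, whereas the order $h/\epsilon^2=h^2$ is needed.

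\begin{proposition}\label{prop:general}
Let $h\ge4$ be a power of two, and let $\epsilon=h^{-1/2}$. There are scalar data on a finite set, and spaces of numerators and denominators of dimension $2h$ each, such that $\sd(\bw)\ge(1-\epsilon)\sd^*$ implies $|\supp\bw|\ge h^2/625$.
\end{proposition}

\begin{proof}
Take the complete bipartite graph with $h$ left and $h$ right vertices. Give its edges the signs $s_{uv}=s_{vu}$ of a Hadamard matrix, so that the signed adjacency matrix has largest eigenvalue $\sqrt h$. Numerators $p$ and denominators $q$ are parameterized by vectors $a$ and $b$ in $\bbC^{2h}$. For a small $\delta>0$, there are two kinds of nodes.
\begin{itemize}
\item Each ordered pair $(u,v)$ of adjacent vertices is a node, with $F=1$, $q=b_u$ and $p=s_{uv}a_v$.
\item Each vertex $u$ is a node, with $F=1/\delta$, $q=\delta b_u$ and $p=a_u$.
\end{itemize}
Weight $1$ on the pairs and weight $1/\delta$ on the vertices give the dual value
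$$
\min_{a,\ b\ne0}\frac{\sum_{(u,v)}|b_u-s_{uv}a_v|^2+\|a-b\|^2/\delta}{(h+\delta)\|b\|^2}.
$$
As $\delta\to0$, this tends to the minimum under the constraint $a=b$, which is $2-2/\sqrt h$. Fix $\delta$ so that $\sd^*\ge2-3\epsilon$.

Now let $|\supp\bw|=k$, and let $\Omega$ be the total weight of the pairs. If $\Omega=0$, taking $a=b$ gives $\sd(\bw)=0$. Suppose that $\Omega>0$. At most $k$ edges carry weight, and at most $\sqrt k$ left vertices meet more than $\sqrt k$ of these edges. The edges that carry weight therefore split into two classes. In one class all left degrees are at most $\sqrt k$, and in the other all right degrees are at most $\sqrt k$. One class, $\mathcal E$, carries weight at least $\Omega/2$. By symmetry, assume that it is the first.

Let the $b_v$ at the right vertices be independent random signs. At each left vertex, let $b_u$ be $k^{-1/4}\sum_{uv\in\mathcal E}s_{uv}b_v$ plus an independent centered real variable, chosen so that $\bbE b_u^2=1$. Then $\bbE(s_{uv}b_ub_v)$ equals $k^{-1/4}$ on $\mathcal E$ and $0$ on all other edges. With $a=b$ we obtain
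$$
\bbE\|Fq-p\|_{\bw}^2\le(2-k^{-1/4})\Omega,\qquad \bbE\|q\|_{\bw}^2\ge\Omega .
$$
Thus $\sd(\bw)\le2-k^{-1/4}$. If $\sd(\bw)\ge(1-\epsilon)\sd^*\ge2-5\epsilon$, then $k\ge(5\epsilon)^{-4}=h^2/625$.
\end{proof}

\subsection{Filtering without strong duality}

Theorems \ref{thm:sharp} and \ref{thm:uniform} hold for all data. Their consequence for the minimax error does need strong duality.

\begin{proposition}\label{prop:nodual}
Let $s=t=1$ and $n_{11}=n\ge d\ge1$. For every $k$ and every $\delta\in(0,1)$, there are data with $\eta(\cX)\ge1-\delta$ such that $\eta(\cY)\le(d+1)^{-2}+\delta$ whenever $|\cY|\le k$.
\end{proposition}

\begin{proof}
Let $h=1/(d+1)$ and $L>1$. Put $F(z)=-1$ for $|z|<1$ and $F(z)=1$ for $|z|\ge L^d$. For $1\le j\le d$, put $F(z)=-1+2jh$ on $L^{j-1}\le|z|<L^j$.

Let $\cY\subset\bbC$ have at most $k$ points. For each $j$ there is an $\alpha_j\in(L^{j-1},L^j)$ that differs by a factor of at least $L^{1/(2k+2)}$ from $|x|$ for every $x\in\cY$. The function
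$$
R(z)=-1+h+2h\sum_{j=1}^d\frac z{z+\alpha_j}
$$
has type $(d,d)$. At $x\in\cY$, its $j$th fraction is close to $1$ if $|x|>\alpha_j$, and close to $0$ otherwise. Hence $|F-R|\le h+o(1)$ on $\cY$ as $L\to\infty$, uniformly in $\cY$. Fix $L$ so that $\eta(\cY)\le h^2+\delta$ for all such $\cY$.

Let $\cX_1\subset\cX_2\subset\cdots$ be finite sets whose union is dense in $\bbC$. Suppose that $\eta(\cX_i)<1-\delta$ for all $i$. Normalize the coefficients of corresponding pairs $(p_i,q_i)$ and pass to a limit $(p,q)\ne(0,0)$. It satisfies $|Fq-p|^2\le(1-\delta)|q|^2$ on a dense set. Then $|p|\le2|q|$ on $\bbC$, so $q\not\equiv0$ and $p/q$ is constant. This constant is at distance less than $1$ from both $-1$ and $1$, which is impossible. Hence some $\cX_i$ has the required properties.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under strong duality, the filtering principle of \cite{zzzh} can be extended to a number of nodes that is independent of the matrix size, at the price of a relative loss $\epsilon$ in the squared error.
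\begin{itemize}
\item {\it Lower bound.} At least $(n+1)(1-\epsilon)/\epsilon$ nodes are needed in the worst case, even on the unit circle. In particular, no bound independent of the matrix size exists for lossless filtering.
\item {\it Leading constant.} For each fixed type, $(1+o(1))(n+1)/\epsilon$ nodes suffice as $\epsilon\to0$. The common denominator affects only lower-order terms.
\item {\it Uniform order.} For $d\le n$ and $\epsilon\le1/2$, the worst-case count has order $(n+1)/\epsilon$, with no restriction on the position of the nodes.
\end{itemize}
These statements concern the optimal value and its dual certificate. They do not assert that a minimax approximant for the subset is accurate at the discarded nodes. Our proof gives a very large constant in Theorem \ref{thm:uniform}, and it leaves open the uniform order when $d$ is much larger than $n$.

{\small
\begin{thebibliography}{99}

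\bibitem{bacl} M. B\u{a}doiu and K. L. Clarkson, Optimal core-sets for balls, \emph{Comput. Geom.}, 40 (2008), 14--22.

\bibitem{bansal} N. Bansal, On a generalization of iterated and randomized rounding, in \emph{Proc. STOC}, 2019.

\bibitem{bartel} F. Bartel, Required number of points in $L_2$ Marcinkiewicz--Zygmund inequalities, arXiv:2608.25886, 2026.

\bibitem{bss} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.}, 41 (2012), 1704--1721.

\bibitem{brko} R. Brandenberg and S. K\"onig, No dimension-independent core-sets for containment under homothetics, \emph{Discrete Comput. Geom.}, 49 (2013), 3--21.

\bibitem{chs} M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato, Sparse sums of positive semidefinite matrices, \emph{ACM Trans. Algorithms}, 12 (2016), Article 9.

\bibitem{chpr} X. Chen and E. Price, Active regression via linear-sample sparsification, in \emph{Proc. COLT}, 2019.

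\bibitem{dwh} M. Derezi\'nski, M. K. Warmuth and D. Hsu, Leveraged volume sampling for linear regression, in \emph{Proc. NeurIPS}, 2018.

\bibitem{gny} A. Grigor'yan, Y. Netrusov and S.-T. Yau, Eigenvalues of elliptic operators and geometric applications, in \emph{Surveys in Differential Geometry IX}, International Press, 2004, 147--217.

\bibitem{lwz} L. C. Lau, R. Wang and H. Zhou, Spectral sparsification by deterministic discrepancy walk, arXiv:2408.06146, 2024.

\bibitem{pevl} L. Pesenti and A. Vladu, Discrepancy minimization via regularization, in \emph{Proc. SODA}, 2023.

\bibitem{rero} V. Reis and T. Rothvoss, Linear size sparsifier and the geometry of the operator norm ball, in \emph{Proc. SODA}, 2020.

\bibitem{woya} D. P. Woodruff and T. Yasuda, Coresets for multiple $\ell_p$ regression, in \emph{Proc. ICML}, 2024.

\bibitem{zyyz} L.-H. Zhang, L. Yang, W. H. Yang and Y.-N. Zhang, A convex dual problem for the rational minimax approximation and Lawson's iteration, arXiv:2308.06991, 2023.

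\bibitem{zz} L.-H. Zhang and C. Zhang, Rational minimax approximations for matrix-valued functions: existence, optimality and algorithms, arXiv:2607.22576, 2026.

\bibitem{zzzh} L.-H. Zhang, Y.-N. Zhang, C. Zhang and S. Han, Rational minimax approximation of matrix-valued functions, arXiv:2508.06378, 2025.

\end{thebibliography}
}

\end{document}
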